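# Security Games with Information Leakage under Scheduling Constraints: Approximation and Hardness

Claude

*Autonomous unpublished manuscript*

## Abstract

In a security game with information leakage, the attacker sees whether a few targets are protected before he attacks. We study zero-sum games of this kind, with payoffs in $[0,1]$ and resources that may be left idle.

Suppose the defender has $B$ teams, each able to protect an independent set of a given matroid, and at most one target leaks, randomly or adversarially. For every fixed $\epsilon>0$, we compute in polynomial time a strategy within additive error $\epsilon+6/B$ of the optimum. With three extra teams the error is $\epsilon$. Conversely, approximating the optimal utility within $c/B$ is NP-hard, for an absolute constant $c>0$ and every $B$. For any fixed number of random and adaptive leaks, we obtain an error that vanishes as capacities grow, under matroid or sparse packing constraints.

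The algorithms rest on a regularity lemma with no exceptional targets and on an exactly pairwise independent rounding of matroid polytopes. Their dependence on $1/\epsilon$ is of tower type. We also prove that solving the game exactly is NP-hard with one random leak and no scheduling constraints.

## 1 Introduction

Algorithms for security games rely on the fact that utilities depend only on the marginal probability of protecting each target. A zero-sum game can therefore be solved whenever linear functions can be optimized over the defender's schedules [19]. This covers, for example, heterogeneous resources that each protect one target from a list [15]. Marginals no longer suffice once the attacker observes part of the deployment.

Xu, Jiang, Sinha, Rabinovich, Dughmi and Tambe [21] introduced this problem for one leaking target and no scheduling constraints. They solved the case in which only constantly many targets can leak, approximated the case of uniform leakage, and proposed max-entropy sampling as a heuristic. They asked for guarantees for their samplers and for efficient algorithms in other security settings. Later work [20] treats several leaks and scheduling constraints by entropy maximization, and evaluates the resulting utility experimentally. Alon et al. [2] study leakage in normal-form games, where all pure strategies are listed explicitly.

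The complexity of the basic game also remained unclear. The defender oracle is NP-hard [21], and this is sometimes quoted as hardness of the game. However, that reduction uses an arbitrary $n\times n$ objective, whereas the game has only $O(n)$ parameters. To our knowledge, hardness of the game itself has not been proved.

This paper gives the following results for zero-sum games with payoffs in $[0,1]$.

- **One leak.** With $B$ teams under a matroid constraint, the best additive error achievable in polynomial time is $\Theta(1/B)$ for each fixed $B$, unless P = NP. Three extra teams reduce the error to any fixed $\epsilon$ (Theorems 2 and 5).
- **Several leaks.** For a fixed number $t$ of random and adaptive leaks, error $\epsilon+O(2^t\sqrt{\log B/B})$ is achievable. A similar bound holds for sparse packing constraints (Theorem 6).
- **The basic model.** With one random leak, the game of [21] is NP-hard (Theorem 1). With one adversarial leak, max-entropy sampling can lose a constant however its marginals are chosen, even with many resources (Proposition 1).

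Our algorithms have two steps. First, for *any* scheduling constraints with a tractable linear relaxation, we find a mixture of constantly many product distributions that nearly matches the optimal utility and whose marginal vectors lie in the relaxation (Theorem 3). The proof uses an energy increment, as in regularity lemmas [18, 12] and correlation rounding [4]. Those methods control a typical pair of variables, while our attacker chooses the worst targets, so we need a guarantee for every target. We then enumerate discretized types, in the spirit of [9].

Second, we turn product distributions into feasible strategies. Every point in the polytope of a $B$-fold matroid union turns out to have an *exactly pairwise independent* rounding into the $(B+3)$-fold union (Theorem 4). Earlier work on pairwise independence in matroids [10, 14] selects elements from a given worst-case distribution, whereas here the distribution is ours to design.

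## 2 Model of Leakage and Scheduling

There are $n$ targets. An attack on $j$ gives the defender $r_j$ if $j$ is protected and $c_j$ otherwise, and the attacker minimizes this payoff. We normalize $0\le c_j\le r_j\le1$, except in Proposition 1 and Appendix A. The set $S\subseteq\{0,1\}^n$ of pure strategies is closed under taking subsets.

In a **$B$-team matroid game**, $S$ consists of the unions of $B$ independent sets of a matroid with rank function $\rho$, given by an independence oracle. By Edmonds' theorems [17], $S$ is again a matroid, and its convex hull is
$$P_B=\{z\in[0,1]^n:\ z(A)\le B\rho(A)\text{ for all }A\subseteq[n]\},$$
where $z(A)=\sum_{j\in A}z_j$. The uniform matroid of rank one gives the model of [21] with $k=B$ resources. Transversal matroids give heterogeneous resources, with $B$ of each type.

A **leakage model with at most $t$ leaks** consists of a distribution $p$ on $[n]$ and a distribution on pairs $(a,b)$ of nonnegative integers with $a+b\le t$. After the defender's strategy is sampled, the game proceeds as follows.

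1. Nature draws $(a,b)$ and reveals it.
2. Nature draws $a$ targets independently from $p$ and reveals their names and protection statuses.
3. The attacker adaptively probes up to $b$ targets and sees their statuses.
4. He attacks any target.

The probabilistic model (PRIL) of [21] has $(a,b)\in\{(0,0),(1,0)\}$. Their adversarial model (ADIL) has $(a,b)\in\{(0,0),(0,1)\}$. In both, $p_0$ is the probability of $(0,0)$.

For any distribution $\mu$ on $\{0,1\}^n$, feasible or not, let $U(\mu)$ be the defender's utility against a best response. Let $OPT$ be its maximum over distributions on $S$. When $t=1$, $U(\mu)$ depends only on the probabilities $x_{ij}=\Pr(s_i=s_j=1)$, including the marginals $x_i=x_{ii}$.

A **plan** is a finite probability space $(\Omega,\theta)$ with a vector $z(\omega)\in[0,1]^n$ for each state $\omega$. Its utility $U(z)$ is that of drawing $\omega$ and then protecting each $j$ independently with probability $z_j(\omega)$. This distribution need not be feasible; Section 4 deals with that.

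One might expect that the defender should simply avoid correlation. The following example shows otherwise. Take ADIL with $p_0=0$ and no scheduling constraints. Let $m$ be a multiple of 100 and let $k=4.02m$.

| Group | Targets | $(c,r)$ | $z$ in state 1 (prob. $1/5$) | $z$ in state 2 (prob. $4/5$) |
|---|---|---|---|---|
| I | $m$ | $(0,100)$ | $1$ | $0.02$ |
| II | $m$ | $(2,5)$ | $1$ | $0$ |
| III | $4m$ | $(-11,100)$ | $1/2$ | $1$ |

**Proposition 1.** *In this game $OPT\ge1-O(1/m)$, but every strategy with $x_{ij}\le x_ix_j$ for all $i\ne j$ has utility at most $0.98$.*

Max-entropy distributions on $k$-sets are negatively correlated in this sense, whatever their marginals.

*Proof.* Consider the plan in the table. Let $u=5$ in state 1 and $u=2$ in state 2. In each state, attacking an unobserved target gives the defender at least $u$ in expectation, and $c_i\le u\le r_i$ for all $i$. So probing $i$ leaves her at least $\mathbb E[z_iu+(1-z_i)c_i]$, which is at least 1 in all three groups. Both states have mass at most $k$. Scaling by $1-3/k$ and applying Theorem 4 below gives the first claim.

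Now suppose a negatively correlated strategy has utility above $0.98$. Let $j$ be a least protected target of group II, and redefine $u=2+3x_j\in[2,5]$. The attacker can probe $i$ in group I or III, attack $i$ if it is unprotected, and attack $j$ otherwise. Hence $0.98<(1-x_i)c_i+x_iu$. Summing the resulting bounds on the marginals gives
$$\frac km>\frac{0.98}{u}+\frac{u-2}{3}+\frac{4\cdot11.98}{u+11}.$$
The right side is convex. At $u=3$ it exceeds $4.08$ and has derivative in $(-0.021,0)$. It therefore exceeds $4.03$ on $[2,5]$, a contradiction. ∎

## 3 Computing Near-Optimal Defender Strategies

We begin with the limits of efficient computation. The first theorem is proved in Appendix A.

**Theorem 1.** *Computing $OPT$ in the PRIL model without scheduling constraints is NP-hard.*

With scheduling constraints, approximation is hard as well.

**Theorem 2.** *There is an absolute constant $c>0$ such that, for every $B\ge1$, approximating $OPT$ within additive error $c/B$ in $B$-team matroid games is NP-hard. This holds for transversal matroids, identical payoffs and $p_0=0$, both in ADIL and in PRIL with uniform $p$.*

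*Proof.* For some $\gamma_0>0$, it is NP-hard to distinguish 3-colorable 5-regular graphs $(V,E)$ from those in which every 3-coloring leaves at least $\gamma_0|E|$ edges monochromatic [11].

Build a set system whose elements are the vertices, five copies of each edge, and the edge–color pairs. For each color $\kappa$ take the sets
$$\{v\}\cup\{(e,\kappa):e\ni v\}\quad(v\in V),\qquad \{(e,\kappa)\}\cup\{\text{copies of }e\}\quad(e\in E).$$
There are $N=3(|V|+|E|)$ sets of size six. Each element lies in three sets, so there are $2N$ elements.

A proper coloring gives an exact cover: take each vertex with its color and each edge with its unused color. The three cyclic shifts of the coloring partition the sets into exact covers. Conversely, $N/3-\Delta$ disjoint sets properly color all but at most $\Delta$ vertices. Thus in a no-instance every disjoint family has at most $(1-\gamma)N/3$ sets, where $\gamma=\gamma_0/7$.

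For each set create $20B$ *sites* of $7B$ targets each, with $c_j=0$ and $r_j=1$. Each site has $B$ private resources. Each element has $B$ shared resources, usable at any site of a set containing it. A resource protects one target.

When $i$ leaks, the defender gets $\min_jx_{ij}$. If a site receives $y$ shared resources, the fraction of its pairs of targets that are both protected is at most
$$\psi(y)=\frac{(B+y)(B+y-1)}{7B(7B-1)}=\psi(0)+\alpha y-\frac{y(6B-y)}{7B(7B-1)},\qquad \alpha=\frac{1-\psi(0)}{6B}.$$
In both models the utility is at most the expected average of $\psi$ over the sites. Put $W=\psi(0)+\alpha/10$. Since $\frac1{49}-\psi(0)=\frac{6}{49(7B-1)}\ge\frac1{60B}$, we have $W\le1/49$.

In a yes-instance, choose one of the three covers uniformly. For each of its sets, fully protect one uniformly chosen site. At every other site, independently protect $B$ uniformly chosen targets. Two targets at the same site are both protected with probability $W$. For targets at different sites the probability is at least $1/49$. So $OPT\ge W$.

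In a no-instance, a site with $y>5.5B$ takes more than half the resources of each of its six elements. Such sites belong to disjoint sets, so together they hold at most $(1-\gamma)2NB$ of the $2NB$ shared resources. At every other site $\psi(y)\le\psi(0)+(\alpha-\frac1{98B})y$, where $\alpha>\frac1{98B}$. Averaging over the $20BN$ sites gives $OPT\le W-\gamma/(980B)$. ∎

### 3.1 An Algorithm for Computing Plans

We now show that a good plan can be found using only linear programming over the schedules.

**Theorem 3.** *Let $P\subseteq[0,1]^n$ be a polytope containing $S$, defined by inequalities of polynomial bit length and given by a polynomial-time separation oracle. For any model with at most $t$ leaks and any $\epsilon>0$, one can compute a plan with at most $f(t,\epsilon)$ states, all vectors in $P$, and utility at least $OPT-\epsilon$. The running time is $f(t,\epsilon)$ times a polynomial in the input size, where $f$ depends only on $t$ and $\epsilon$.*

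### Proof of Theorem 3

Let $R$ be an integer to be chosen and put $\delta=1/R$. Round all payoffs down to multiples of $\delta$. This changes every utility by at most $\delta$.

Fix an optimal strategy $\mu$ for the rounded game. Regard each status $s_j$ as a function on $S$, with the inner product and norm of $L^2(\mu)$. For a set $C$ of targets, let $\phi_C$ be the point of minimum norm in $\operatorname{conv}\{s_j:j\in C\}$. Let $\psi_C=\sum_{j\in C}p_js_j/p(C)$, or $\psi_C=\phi_C$ if $p(C)=0$.

The first lemma says that, after averaging over a random partition of bounded size, *every* target resembles a mixture of actual targets with the same payoffs.

**Lemma 1.** *For $l=1,\dots,R$ there are a partition $\mathcal F_l$ of $S$, of size bounded in terms of $R$ alone, and a partition of $[n]$ into classes of targets with equal payoffs, with the following property. Let $z_j^l=\mathbb E[s_j\mid\mathcal F_l]$ and let $C_l(j)$ be the class of $j$. Then for uniformly random $l$,*
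$$\mathbb E_l\|z_j^l-\phi_{C_l(j)}\|^2\le5\delta\ \text{ for every }j,\qquad\sum_jp_j\,\mathbb E_l\|z_j^l-\psi_{C_l(j)}\|^2\le5\delta.$$

*Proof.* Let $\mathcal F_0$ be trivial. In round $l$, put two targets in the same class if their payoffs agree and their functions $z^{l-1}$ agree after rounding down to multiples of $\delta$. There are at most $(R+1)^{2+|\mathcal F_{l-1}|}$ classes. Obtain $\mathcal F_l$ by splitting $\mathcal F_{l-1}$ according to the rounded values of $\phi_C$ and $\psi_C$ for all classes $C$. Its size is bounded in terms of $R$.

Let $j\in C$ and $g\in\{\phi_C,\psi_C\}$. Since $g$ varies by at most $\delta$ on each cell of $\mathcal F_l$,
$$\langle z_j^l,g\rangle=\langle s_j,\mathbb E[g\mid\mathcal F_l]\rangle\ge\langle s_j,g\rangle-\delta.$$
By the definition of the classes, $\mathbb E[g\mid\mathcal F_{l-1}]$ is pointwise within $\delta$ of $z_j^{l-1}$. Hence $\|g\|^2\ge\|z_j^{l-1}\|^2-2\delta$. Expanding the square now gives
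$$\|z_j^l-g\|^2\le\|z_j^l\|^2-\|z_j^{l-1}\|^2+4\delta-2\langle s_j-g,g\rangle.$$
For $g=\phi_C$, the last inner product is nonnegative because $\phi_C$ has minimum norm. For $g=\psi_C$, its $p$-weighted sum over $j\in C$ is zero. The differences of squared norms telescope to at most 1, and averaging over $l$ finishes the proof. ∎

Next we define a game whose size does not depend on $n$. Given $(\Omega,\theta)$, a **profile** $\pi$ consists of payoffs $(r,c)$ and a function $z_\pi:\Omega\to[0,1]$. A *fresh target* of profile $\pi$ has these payoffs. In state $\omega$ it is protected with probability $z_\pi(\omega)$, independently of all other targets.

Let $A$ be a finite set of profiles and $h$ a distribution on $A$. In the **profile game**, nature draws $(a,b)$ and a hidden state $\omega$. The attacker sees the profiles and statuses of $a$ fresh targets whose profiles are drawn independently from $h$. Then, up to $b$ times, he creates a fresh target with any profile in $A$ and sees its status. Finally he attacks either a target he has seen or one more fresh target of his choice. Let $val(\theta,A,h)$ be the defender's utility.

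The next two lemmas compare this game with the real one in both directions.

**Lemma 2.** *For each target $j$, let $y_j$ be a distribution on the profiles in $A$ with payoffs $(r_j,c_j)$. Put $z_j=\sum_\pi y_{j\pi}z_\pi$ and $h=\sum_jp_jy_j$. Then $U(z)\ge val(\theta,A,h)$.*

*Proof.* An attacker in the profile game can simulate any attacker of the plan $z$. When nature shows him a target of profile $\pi$, he names it $j$ with probability $p_jy_{j\pi}/h(\pi)$. When the simulated attacker probes or attacks a new name $j$, he creates a fresh target with profile drawn from $y_j$. When a name recurs, he uses the first target with that name.

The leaked names are then independent samples from $p$. Given these names and $\omega$, distinct names $j$ are protected independently with probabilities $z_j(\omega)$. So the simulation has the same expected payoff. ∎

**Lemma 3.** *There is a plan $z$ with vectors in $\operatorname{conv}(S)$ and at most $K=K(R)$ states that has the following property. If $A=\{(r_j,c_j,z_j):j\in[n]\}$ and $h$ is induced by $p$, then*
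$$val(\theta,A,h)\ge OPT-2^{t+1}\sqrt{5\delta}.$$

*Proof.* Draw $l$ uniformly and $s\sim\mu$. Let the state consist of $l$ and the cell of $\mathcal F_l$ containing $s$, and let $z_j$ take the value $z_j^l(s)$. Each resulting vector is an average of pure strategies.

We may tell the attacker the names behind the leaked profiles, since this only helps him. Fix a deterministic attacker. Given $(a,b)$ and the leaked names, his strategy is a decision tree that does not depend on $(l,s)$. It has at most $2^a(2^{b+1}-1)$ nodes at which he creates a target. Together with the $a$ leaked targets, this makes at most $2^{t+1}$ potential fresh targets, each with a fixed name.

Modify the game as follows. A created target named $j$ is protected with probability $\phi_{C_l(j)}(s)$, and a leaked target named $i$ with probability $\psi_{C_l(i)}(s)$. Couple the two games using one uniform random number per potential target. By Lemma 1, Cauchy–Schwarz and a union bound, they differ with probability at most $2^{t+1}\sqrt{5\delta}$.

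A real attacker facing $\mu$ can simulate the modified game. He draws $l$ himself.

- When a real target $i'$ leaks, he reports its status under a name drawn from $p$ conditioned on $C_l(i')$. The reported name $i$ has law $p$. Given $i$, $l$ and $s$, the status has mean $\psi_{C_l(i)}(s)$.
- To create a target named $j$, he draws a real target using the convex coefficients of $\phi_{C_l(j)}$, and probes or attacks it.

He uses independent draws each time. To attack a target already seen, he attacks the real target behind it. Payoffs agree within classes, so the simulation is exact. The modified game therefore gives the defender at least $U(\mu)=OPT$. ∎

It remains to search over all small profile games.

**Algorithm 1 (Plan Computation).**

1. Let $\Omega=[K]$. Enumerate all triples $(\theta,A,h)$ in which the entries of profiles are multiples of $\delta$, those of $\theta$ are multiples of $\delta/K$, and those of $h$ are multiples of $\delta/|A|$.
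2. For each triple, use linear programming to look for distributions $y_j$ as in Lemma 2 and vectors $x(\omega)\in P$ such that
$$\Big|x_j(\omega)-\sum_\pi y_{j\pi}z_\pi(\omega)\Big|\le\delta\ \text{ for all }j,\omega,\qquad\Big\|h-\sum_jp_jy_j\Big\|_1\le\delta.$$
3. Among the feasible triples, choose one maximizing $val(\theta,A,h)$. Return its plan $x$.

The number of triples and the size of each profile game depend only on $R$ and $t$. Each linear program is solved by the ellipsoid method [13].

A play involves at most $t+1$ targets. So changing every protection probability by at most $\delta$ changes $U$ or $val$ by at most $(t+1)\delta$. Changing $\theta$ or $h$ by $\delta$ in $\ell_1$ changes $val$ by at most $\delta$ or $t\delta$, respectively.

Round the triple of Lemma 3 to the grids, padding with states of probability zero if needed. Merging profiles that become equal only takes information from the attacker. The rounded triple is feasible in Step 2, with $x=z$, and its value has dropped by at most $(2t+2)\delta$. By Lemma 2, the returned plan has utility at least the chosen value minus $(2t+1)\delta$.

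Including the rounding of payoffs, the total error is at most $2^{t+1}\sqrt{5\delta}+(4t+5)\delta$. Taking $R=O(4^t/\epsilon^2)$ proves Theorem 3. ∎

## 4 Sampling Algorithms

We now replace the product distribution in each state of a plan by a feasible distribution.

### 4.1 Pairwise Independent Sampling

An attacker with one leak gains nothing if full independence is replaced by pairwise independence. The next theorem shows that pairwise independence costs at most three teams.

**Theorem 4.** *For any matroid and any rational $z\in P_B$, one can compute in polynomial time an explicit distribution on unions of $B+3$ independent sets such that*
$$\Pr(s_i=1)=z_i,\qquad\Pr(s_i=s_j=1)=z_iz_j\quad\text{for all }i\ne j.$$

We prove the dual statement first. We use pipage rounding [1, 5], which takes a point of a matroid polytope to a vertex in polynomial time. Each step moves fractional coordinates along a direction $e_i-e_j$ or $e_i$, to either end of a segment containing the current point. (The directions $e_i$ come from padding with dummy elements.) It can therefore be run without decreasing any function that is convex along these directions.

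**Lemma 4.** *Given $z\in P_B$ and a multilinear polynomial $F$ of degree at most two, both rational, one can find in polynomial time an integral $s\in P_{B+3}$ with $F(s)\ge F(z)$.*

*Proof.* Let $Q(v)=\sum_{i<j}f_{ij}v_iv_j$ be the quadratic part of $F$, and let $\partial_j$ be its partial derivatives at $z$. Then
$$F(z+v)=F(z)+\sum_j\partial_jv_j+Q(v).$$
We use induction, for all matroids at once, on the size of the set $J$ of fractional coordinates. If $J=\emptyset$, return $z$. Call $v$ *balanced* if it is supported on $J$ and its entries sum to zero.

*Case 1: some balanced $v\ne0$ has $Q(v)\ge0$.* Choose its sign so that $\sum_j\partial_jv_j\ge0$, and move along $v$ as far as $P_B$ allows. This does not decrease $F$. If a coordinate becomes integral, apply induction.

Otherwise some set $A$ has $z(A)=B\rho(A)$ and $v(A)>0$. Since $v$ is balanced, $A$ splits $J$ into two nonempty parts. The restriction of $z$ to $A$ lies in the polytope $P_B$ of the matroid restricted to $A$. Since $A$ is tight, the rest of $z$ lies in the polytope $P_B$ of the matroid with $A$ contracted. Round the first part by induction with the second fixed, and then round the second. For every set $X$, submodularity gives
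$$s(X)\le(B+3)\big[\rho(X\cap A)+\rho(X\cup A)-\rho(A)\big]\le(B+3)\rho(X).$$

*Case 2: $Q$ is negative definite on balanced vectors.* Then $f_{ij}=-Q(e_i-e_j)>0$ for distinct $i,j\in J$. If $\partial_j<0$ for some $j\in J$, set $z_j=0$ and apply induction.

Otherwise sort $J$ by decreasing $\partial_j$. Let $H$ be the shortest prefix with $\sum_{j\in H}(1-z_j)\ge2$, or all of $J$ if there is none. Obtain $z'$ by raising the coordinates in $H$ to 1. The added mass is less than 3, and every set meeting $H$ has positive rank. Hence $z'\in P_{B+3}$. Also $Q(z'-z)\ge0$, so $F(z')\ge F(z)$. If $H=J$, return $z'$.

If not, put $T=J\setminus H$, $m=z(T)$ and $\lambda=\max_{j\in T}\partial_j\ge0$. By the choice of $H$,
$$F(z')\ge F(z)+2\lambda.\tag{1}$$
Let $z_T$ agree with $z$ on $T$ and vanish elsewhere. If $Q(z_T)\ge\lambda m$, then $F(z-z_T)\ge F(z)$, and we apply induction to $z-z_T\in P_B$.

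So assume $Q(z_T)<\lambda m$. Put $w=z_T/m$ and $g_j=-2Q(e_j-w)\ge0$ for $j\in T$. Because $-Q$ is a squared Euclidean norm on balanced vectors,
$$f_{ij}=-Q\big((e_i-w)-(e_j-w)\big)\le g_i+g_j\qquad(i,j\in T).\tag{2}$$
Because $Q(e_j)=0$, we have $\sum_jw_jQ(e_j-w)=-Q(w)$. Therefore
$$\sum_{j\in T}z_jg_j=2Q(z_T)/m\le2\lambda.\tag{3}$$

Define $G(x)=F(x)-\sum_{j\in T}g_jx_j(1-x_j)$. By (2), it is convex along $e_i$ and $e_i-e_j$ for $i,j\in T$. By (1) and (3), $G(z')\ge F(z)$. Pipage rounding in $P_{B+3}$ now gives an integral $s$ with $F(s)=G(s)\ge G(z')\ge F(z)$.

Each call terminates, shrinks $J$, or splits it, so there are $O(n)$ calls. Symmetric Gaussian elimination decides between the cases and supplies an integer vector $v$ of polynomial bit length. This vector depends only on $J$ and the coefficients $f_{ij}$, which never change. The line search and its blocking constraint are computable in polynomial time [13]. Each move multiplies the common denominator of $z$ by at most $\|v\|_1$, so bit lengths stay polynomial. ∎

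*Proof of Theorem 4.* We follow the decomposition method of [6]. Let $\hat z$ list all $z_i$ and all $z_iz_j$ with $i<j$, and define $\hat s$ likewise. Consider the following system in the unknown vector $f$:
$$\langle f,\hat z-\hat s\rangle\ge1\quad\text{for all integral }s\in P_{B+3}.$$
For every $f$, Lemma 4 finds a violated inequality. The ellipsoid method therefore produces polynomially many inequalities that are already infeasible. By Farkas' lemma, $\hat z$ is a convex combination of the corresponding vectors $\hat s$. A linear program finds the coefficients. ∎

We can now match Theorem 2.

**Theorem 5 (One Leak).** *Consider a $B$-team matroid game with at most one leak, and fix $\epsilon>0$. In polynomial time one can compute explicit mixed strategies with*

1. *$B$ teams and utility at least $OPT-\epsilon-6/B$;*
2. *$B+3$ teams and utility at least $OPT-\epsilon$.*

*In both parts, $OPT$ is the optimum with $B$ teams.*

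*Proof.* Apply Theorem 3 with $P=P_B$, and apply Theorem 4 in each state. This preserves all $x_{ij}$ and hence the utility, which proves part 2. Part 1 is trivial for $B\le3$. Otherwise, first multiply every vector of the plan by $1-3/B$. The vectors then lie in $P_{B-3}$, and the utility drops by at most $2\cdot3/B$. ∎

The utility of an explicit strategy is easy to evaluate. So for every fixed $B$, approximating $OPT$ within $7/B$ takes polynomial time, while approximating it within $c/B$ is NP-hard.

Without scheduling constraints there is a much simpler sampler, which needs only one spare resource. It rounds one binary digit at a time, as in discrepancy theory [16].

**Proposition 2.** *Suppose the entries of $z\in[0,1]^n$ are multiples of $2^{-L}$ and sum to at most $k-1$. Then a pairwise independent set with marginals $z$ and size at most $k$ can be sampled with $O(nL)$ arithmetic operations and random draws.*

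*Proof.* For odd $m$, draw $m$ signs as follows. With probability $1/(m+1)$ all are $-1$. Otherwise they are uniform subject to having sum 1. Their sum has mean 0 and second moment $m$, so by symmetry the signs are unbiased and uncorrelated. For even $m$, draw $m+1$ signs and discard the last. In both cases the sum is at most 2.

For $l=L,\dots,1$, draw such signs $\sigma_j$ for the coordinates that are currently odd multiples of $2^{-l}$, and add $2^{-l}\sigma_j$ to them. Each round preserves the expectations of $z_i$ and $z_iz_j$. The final vector is in $\{0,1\}^n$, and its sum has grown by less than 2. ∎

### 4.2 Sampling against Several Leaks

For more leaks we use contention resolution [8]. Say that $P$ has a *$\delta$-repair* if the following holds for every $z\in P$. From the set that contains each $j$ independently with probability $z_j$, one can efficiently delete targets to reach a set in $S$, so that each target is deleted with probability at most $\delta$.

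**Theorem 6 (Several Leaks).** *Fix $t$ and $\epsilon>0$. If $P$ is as in Theorem 3 and has a $\delta$-repair, then a feasible strategy with utility at least $OPT-\epsilon-2^{t+1}\delta$ can be sampled in polynomial time. For $B\ge2$, this applies to*

1. *$B$-team matroid games, with $\delta=O(\sqrt{\log B/B})$;*
2. *packing constraints with coefficients in $[0,1]$, capacities at least $B$, and each target in at most $\Delta$ constraints, with $\delta=O(\sqrt{\log(\Delta B)/B})$.*

*Proof.* Sample from the plan of Theorem 3 and repair the result. Given $(a,b)$ and the leaked names, a deterministic attacker's whole decision tree involves at most $2^{t+1}$ targets. The play is unchanged unless one of them is deleted, which has probability at most $2^{t+1}\delta$.

For part 1, every $B$-fold matroid union has a contention resolution scheme that keeps each sampled element with probability $1-O(\sqrt{\log B/B})$ ([3, Theorem 9]; see also [7]). For matroids, the linear programming construction of [8] makes such a scheme efficient at an arbitrarily small extra loss.

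For part 2, let $P$ be the linear relaxation. Delete each target independently with probability $\eta=C\sqrt{\log(\Delta B)/B}$, for a large constant $C$; we may assume $\eta<1$. Then delete all targets that appear in a violated constraint. By the Chernoff bound, given that $j$ survives the first step, each of its constraints is violated with probability at most $1/(\Delta B)$. ∎

## 5 Conclusions and Discussions

Against a fixed number of leaks, a bounded amount of shared randomness followed by independent choices nearly matches the optimal utility, and it can be found by linear programming. Proposition 1 shows that the shared randomness is needed. The remaining loss comes from making the independent choices feasible. For one leak and matroid constraints, that loss is of the same order as the hardness threshold.

Several questions remain. Algorithm 1 is a complexity result and not a practical method, since our bound on $f(t,\epsilon)$ is a tower of height $O(4^t/\epsilon^2)$. Can it be made elementary? We do not know the right dependence on $B$ for two or more leaks, or whether ADIL without scheduling constraints is NP-hard. Finally, Theorem 3 applies to patrol routes, but our samplers do not, because one patroller protects many targets together.

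## Appendix A: Proof of Theorem 1

We reduce from Exact Cover by 3-Sets, with universe $\{0,\dots,3q-1\}$ and at least one triple. We encode it as a change-making problem. We then build a game in which the defender reaches a threshold only if she sometimes makes change with very few coins. Notation in this appendix is local.

**Coins.** Let $\beta=4q+4$. The denominations $a_1,\dots,a_m$ are the powers $1,\beta,\dots,\beta^{3q}$ and the numbers $\sum_{e\in X}\beta^e$ for the triples $X$. Note that $\beta=O(m)$. Let $\Lambda$ be a sufficiently large fixed polynomial in $m$.

By adjusting the entries for the powers, choose integers $\lambda_l\in[\Lambda,\Lambda+\beta)$ so that, for some integer $Q$,
$$A:=a\cdot\lambda=Q\beta^{3q}+\sum_{e<3q}\beta^e.$$
Then $Q\le2m\Lambda$. Take $n_0=4m\Lambda$ coins of each denomination. Put $k=mn_0$ and $N^*=Q+q\le n_0$.

An exact cover pays $A$ with exactly $N^*$ coins. Conversely, suppose $A$ is paid with at most $N^*$ coins, of which $Q-d$ have the top denomination, where $d\ge0$. The others number at most $q+d$ and are each worth at most $3\beta^{3q-1}$. Thus $d\beta\le3(q+d)$, which forces $d=0$. The remaining coins number at most $q<\beta$, so they add without carries. Their sum has $3q$ digits equal to 1, so they form an exact cover.

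**A covariance matrix.** For a coin $i$ of denomination $l$, write $a_i$ for its worth, and put $x_i=\lambda_l/n_0$ and $\sigma_i=x_i(1-x_i)$. Then $\Lambda/2\le n_0\sigma_i\le2\Lambda$.

Let $g_i\in[0,1/2]$ solve $g_i(1-g_i)=\kappa a_i^2\sigma_i$. As $\kappa$ grows from 0 to its largest admissible value, $\sum_ig_i$ grows continuously from 0 to at least $n_0/2$. Fix $\kappa$ with $\sum_ig_i=1$, and put $b_i=g_i/(\sqrt\kappa\,a_i)$. Define
$$C_{ii}=\sigma_i,\qquad C_{ij}=-b_ib_j\quad(i\ne j).$$
Let $D_i=\sigma_i+b_i^2=g_i/(\kappa a_i^2)$. Then $D_ia_i=b_i/\sqrt\kappa$ and $\sum_iD_ia_i^2=1/\kappa$, so
$$u^TCu=\min_{\tau\in\mathbb R}\sum_iD_i(u_i-\tau a_i)^2.$$
Let $\Sigma$ be the $m\times m$ matrix obtained by summing $C$ over the blocks of denominations. The formula shows that $\Sigma a=0$ and that the other eigenvalues of $\Sigma$ are at least $\Lambda/2$. They are at most $\operatorname{tr}\Sigma\le2m\Lambda$.

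**A law for the number of coins.** We use a randomized rounding with constant variance. Write a real number as $\zeta=j+\tau$, with $j$ an integer and $|\tau|\le1/2$. Let $\operatorname{rd}(\zeta)$ equal $j\pm1$ with probability $(\frac12\pm\tau)^2/2$, and $j$ otherwise. It has mean $\zeta$ and variance exactly $1/4$, and it lies within $3/2$ of $\zeta$.

Put $\gamma=1/(2mn_0^2)$, $\bar\gamma=\gamma/(1-\gamma)$ and $\Delta=N^*-\mathbf1\cdot\lambda$. Define
$$\bar N=\mathbf1\cdot\lambda-\bar\gamma\Delta,\qquad v=\frac{\mathbf1^T\Sigma\mathbf1-\bar\gamma\Delta^2}{1-\gamma}.$$
The denominations 1 and $\beta$ show that $\mathbf1$ has squared distance at least $1/2$ from the line spanned by $a$. Hence $\Lambda/8\le v\le4m^2\Lambda$.

Let $\nu'$ be the law of $\operatorname{rd}(\bar N\pm\sqrt{v-1/4})$ with a fair sign. It has mean $\bar N$ and variance $v$. Let $\nu$ give $N^*$ with probability $\gamma$ and a sample of $\nu'$ otherwise. Then $\nu$ is supported on $\{0,\dots,k\}$ and has mean $\sum_ix_i$.

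**Lemma 5.** *If an exact cover exists, then some random set of coins has marginals $x$, covariance matrix $C$, total worth always $A$, and size distributed as $\nu$.*

*Proof.* It suffices to construct a count vector $y\in\{0,\dots,n_0\}^m$ with mean $\lambda$, covariance $\Sigma$, $a\cdot y=A$ and $\mathbf1\cdot y\sim\nu$. We then choose $y_l$ coins of denomination $l$ uniformly. The resulting covariance matrix is symmetric within denominations and has the same diagonal and block sums as $C$, so it equals $C$.

With probability $\gamma$, use the count vector $y^*$ of the exact cover. The remaining part must have size law $\nu'$, and mean and covariance
$$\lambda'=\lambda-\bar\gamma(y^*-\lambda),\qquad\Sigma'=\frac{\Sigma-\bar\gamma(y^*-\lambda)(y^*-\lambda)^T}{1-\gamma}.$$
We have $\|\lambda'-\lambda\|\le1$, $a\cdot\lambda'=A$, $\mathbf1\cdot\lambda'=\bar N$ and $\mathbf1^T\Sigma'\mathbf1=v$. Also $\Sigma'a=0$, and the other eigenvalues of $\Sigma'$ lie in $[\Lambda/4,4m\Lambda]$.

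Let $V=\{a,\mathbf1\}^\perp$ and $\Sigma''=\Sigma'-\Sigma'\mathbf1\mathbf1^T\Sigma'/v$. This matrix annihilates $a$ and $\mathbf1$. Since $u^T\Sigma''u=\min_\tau(u-\tau\mathbf1)^T\Sigma'(u-\tau\mathbf1)$, its eigenvalues on $V$ are at least $\Lambda/4$.

We need short integer vectors spanning $V$. Exchanging a power for $\beta$ coins of the next lower power changes the count by $\beta-1$, which is odd. Exchanging a triple for its three powers changes it by 2. These $m-1$ exchange vectors span $a^\perp$. Two of them combine to an integer vector $u_0\perp a$ with $\mathbf1\cdot u_0=1$ and entries $O(\beta)$. As $u$ ranges over the exchange vectors, the vectors $u-(\mathbf1\cdot u)u_0$ span $V$. Let a basis chosen among them form the columns of an integer matrix $G$. Then $\|G\|\le\operatorname{poly}(m)$, independently of $\Lambda$.

For $\Lambda\ge\|G\|^2$, the matrix $\Sigma''-GG^T/4$ is positive semidefinite. Let $\xi\in V$ be the sum of its orthonormal eigenvectors, each multiplied by the square root of its eigenvalue and an independent fair sign. Independently draw $N\sim\nu'$, and put
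$$\zeta=\lambda'+\frac{N-\bar N}{v}\,\Sigma'\mathbf1+\xi,\qquad y_N=\lambda+(N-\mathbf1\cdot\lambda)u_0.$$
Then $\zeta$ has mean $\lambda'$ and covariance $\Sigma'-GG^T/4$. Both $\zeta$ and the integer vector $y_N$ have worth $A$ and size $N$, so $\zeta=y_N+G\tau$ for some real vector $\tau$.

Set $y=y_N+G\operatorname{rd}(\tau)$, rounding the coordinates independently. This integer vector has worth $A$, size $N$, mean $\lambda'$ and covariance $\Sigma'$. The bounds above give $\|y-\lambda\|\le\operatorname{poly}(m)\sqrt\Lambda$. For large $\Lambda$ this is at most $\Lambda$, so $y\in\{0,\dots,n_0\}^m$. ∎

**The game.** There are $k$ resources. The targets are the $k$ coins and $k$ *ladder targets* with statuses $w_1,\dots,w_k$. For the $l$-th ladder target, let $x$ be $\Pr_{N\sim\nu}(N\le k-l)$, and choose $b$ with $1/b\le\min_i\min(b_i,\sigma_i/b_i)$, where $i$ ranges over coins. For every target put
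$$c_j=-x_j/b_j,\qquad r_j=(1-x_j)/b_j,$$
so an attack on $j$ pays $(s_j-x_j)/b_j$. Ladder targets never leak. We specify the leakage probabilities as unnormalized weights, together with an attacker strategy.

Put $\eta=\beta^{-6q}/2$ and $\pi_{ij}=1-\eta a_ia_j>0$. Coin $i$ leaks with weight $p_i=\sum_{j\ne i}\pi_{ij}b_j$, summed over coins. If it is unprotected, the attacker attacks it. Otherwise he attacks coin $j\ne i$ with probability $\pi_{ij}b_j/p_i$.

For a pure strategy $s$, let $N$ be the number of protected coins and $a\cdot s$ their worth. The leak events contribute the weighted payoff
$$L(s)=\sum_{i\ne j}\pi_{ij}s_i(s_j-x_j)+\sum_ip_ic_i(1-s_i)=N^2-\eta(a\cdot s-A)^2+\text{affine}(s).$$
Let $H=\sum_{l<l'}(1-w_l)w_{l'}$. This nonnegative integer vanishes exactly when the protected ladder targets form a prefix. If $|s|=k$, then $N^2=(k-\sum_lw_l)^2=-2H+\text{affine}(s)$.

Let $*$ denote ladder target $k-N^*$, so that $x_*\ge\gamma$. We obtain an explicit affine function $\ell$ such that $L(s)=\ell(s)-\Psi(s)$ whenever $|s|=k$, where
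$$\Psi(s)=2H+\eta(a\cdot s-A)^2-\eta(w_*-x_*).$$
Let $\ell_j$ be the linear coefficients of $\ell$. Using the sum of the absolute coefficients of $L$ and $\ell$, choose $\Gamma>\max_j|\ell_j|$ with $\Gamma\ge1+\max_s|L(s)-\ell(s)|$. Give the no-leak event weight $p_0=\sum_j(\Gamma-\ell_j)b_j$. In that event the attacker attacks $j$ with probability $(\Gamma-\ell_j)b_j/p_0$.

The total weighted payoff of $s$ against this attacker is
$$L(s)-\ell(s)+\ell(x)+\Gamma(|s|-k),$$
because $\sum_jx_j=k$. It equals $\ell(x)-\Psi(s)$ when $|s|=k$, and it is at most $\ell(x)-1$ when $|s|<k$.

**No-instances.** We claim that $\Psi(s)\ge\eta x_*$ whenever $|s|=k$. This is clear if $w_*=0$ or $H\ge1$. Otherwise the protected ladder targets form a prefix of length at least $k-N^*$, so $N\le N^*$. Then $a\cdot s\ne A$, and the claim follows. Hence the weighted optimum is at most $\ell(x)-\eta\gamma$.

**Yes-instances.** Draw coins as in Lemma 5 and protect the first $k-N$ ladder targets. This strategy has marginals $x$ and $\mathbb E\Psi=0$, so it earns $\ell(x)$ against the attacker above. We check that he is best responding.

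- With no leak, every target has expected payoff 0.
- On the event that the leaked coin $i$ is protected, attacking $j$ contributes $\operatorname{Cov}(s_i,s_j)/b_j$. This is $-b_i$ for every other coin, positive for $j=i$, and at least $-b_i$ for ladder targets.
- On the event that $i$ is unprotected, the contribution is $-\operatorname{Cov}(s_i,s_j)/b_j$. This is $-\sigma_i/b_i$ for $j=i$, positive for other coins, and at least $-\sigma_i/b_i$ for ladder targets.

Hence the weighted optimum is at least $\ell(x)$.

**Precision.** The construction of the game does not use the cover. All parameters are at most $2^{\operatorname{poly}(m)}$ in absolute value, and $\kappa$ and the $b_j$ are at least $2^{-\operatorname{poly}(m)}$. After the weights are normalized, the two cases are therefore separated by a gap of at least $2^{-\operatorname{poly}(m)}$. All parameters and the threshold can be computed to polynomially many bits, using bisection for $\kappa$.

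Perturbing the payoffs by $\epsilon$ changes $OPT$ by at most $\epsilon$. Perturbing the leakage probabilities by $\epsilon$ in $\ell_1$ changes it by at most $\epsilon$ times the largest absolute payoff. So rational approximations of polynomial length preserve the gap. A common affine rescaling puts the payoffs in $[0,1]$, which completes the reduction. ∎
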